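# Trading Samples for Depth in Causal Structure Learning with Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-weight transformer can execute one update of a causal-discovery solver in logarithmic depth. We ask how much depth it takes to recover the true graph, by any method. We study linear Gaussian models on $p$ variables with equal noise variances, bounded degree, bounded condition number and no weak edges. These models are learnable in polynomial time from $O(\log p)$ samples. We prove that learning them from at most $p^{1-\delta}$ samples is nevertheless inherently sequential. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, no estimator of polynomial size and polylogarithmic depth can guarantee even a structural Hamming distance below $49\%$ of the number of edges. This covers trained transformers, constructed transformers and iterative solvers. We then construct a linear-attention transformer that recovers the graph exactly from $O(\log p)$ samples, with depth proportional to the height of the graph. If the edge weights are randomly perturbed by $\sigma$, depth $O(\log p)$ and $O(\sigma^{-2}\log p)$ samples suffice at any height. For polynomially small $\sigma$, the same recovery problem is $\mathsf P$-hard with few samples and solvable in constant depth with polynomially many.

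## 1 Introduction

How deep must a transformer be to discover a causal graph? Amortized methods predict a graph from data in one forward pass (Ke et al., 2022; Lorch et al., 2022; Thompson et al., 2026), using far fewer layers than there are variables. The standard algorithms with recovery guarantees work differently. They find a source or a sink, remove its effect, and repeat (Ghoshal and Honorio, 2018; Chen et al., 2019). Whether this sequential structure is necessary decides what a shallow network can guarantee.

Roy and Karmakar (2026) settled the depth of a single step. They showed that $\Theta(\log p)$ linear-attention layers are necessary and sufficient to execute one update of a particular continuous solver. They also pointed out two limits: their lower bound does not apply to other solvers, and exact execution need not recover the true graph.

We study the depth of recovery itself, in a setting where all the usual difficulties are absent. The graph is identifiable and sparse, every edge is strong, and the covariance is well conditioned. Table 1 summarizes the results.

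| Model | Samples | Depth |
|---|---|---|
| Equal variances, height $H$ | $O(\log p)$ | $O(H)$ suffices |
| Equal variances | $\le p^{1-\delta}$ | polylogarithmic is impossible |
| Variances in $[1-p^{\delta-1},1]$ | any polynomial | polylogarithmic is impossible |
| Weights perturbed by $p^{-a}$, $0<a\le 3/4$ | $\le p^{4a/3-\delta}$ | polylogarithmic is impossible |
| Weights perturbed by $p^{-a}$ | $\ge p^{2a+\delta}$ | $O(1)$ suffices |
| Weights perturbed by a small constant | $O(\log p)$ | $O(\log p)$ suffices |

**Table 1: Samples and depth.** Here $\delta>0$ is any small constant. The negative entries concern polynomial-size estimators and assume $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$.

The lower bound is the main result. Its proof has to generate data from a causal model without knowing that model's graph, because the graph is what should be hard to compute. We build models whose inverse covariance can be written down directly from a Boolean circuit and its input, while their edge directions record the value of every gate.

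Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the lower bound, Section 5 constructs the transformer, and Section 6 combines them. Section 7 lists what remains open. The appendices contain full statements and proofs.

## 2 Related Work

**Equal-variance models.** Peters and Bühlmann (2014) proved identifiability. Ghoshal and Honorio (2018) and Chen et al. (2019) gave polynomial-time algorithms, and Gao et al. (2022) found the optimal sample complexity. These algorithms take one round per variable, or one per layer of the graph (Gao et al., 2020). The NP-hardness of score maximization (Chickering, 1996) does not apply to this class. We know of no earlier hardness result for its parallel complexity.

**Depth and parallel computation.** Transformers of limited depth and precision can be simulated by shallow circuits (Merrill and Sabharwal, 2023). Gaussian elimination with pivoting is $\mathsf P$-complete (Vavasis, 1989), but that result concerns a fixed procedure on arbitrary matrices. Vitter and Lin (1992) studied parallel learning of concept classes. Trade-offs between samples and sequential time are known for several problems (Berthet and Rigollet, 2013; Daniely et al., 2013; Blanc et al., 2025). The trade-off here lies entirely within polynomial time.

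**Techniques.** Encoding computation in edge orientations follows constraint logic (Hearn and Demaine, 2005). Conservation at gates is the theme of conservative logic (Fredkin and Toffoli, 1982). Our identities are Gaussian instances of covered edge reversal (Chickering, 1995), and the use of total variation in a reduction follows Berthet and Rigollet (2013). The perturbation model is smoothed analysis in the sense of Spielman and Teng (2004).

## 3 The Recovery Problem

Let $X\in\mathbb R^{m\times p}$ contain $m$ independent samples of
$$x_j=\sum_iW_{ij}x_i+\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,s_j)\ \text{independent},$$
where the support graph $G(W)$ is acyclic. Unless stated otherwise, every $s_j$ equals $1$. Write $\Sigma$ for the covariance and $\Theta=\Sigma^{-1}$. Then
$$z^\top\Theta z=\sum_j s_j^{-1}\Big(z_j-\sum_iW_{ij}z_i\Big)^2. \tag{1}$$

The class $\mathcal M=\mathcal M_p(d,\beta,\kappa)$ consists of the acyclic $W$ such that

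- every vertex meets at most $d$ edges;
- every nonzero weight has magnitude at least $\beta$;
- the eigenvalues of $(I-W)(I-W)^\top$ lie in $[1/\kappa,\kappa]$.

The parameters $d,\beta,\kappa$ are constants. The *height* is the largest number of vertices on a directed path. To generate *$\sigma$-smoothed data* from $W$, add an independent uniform variable on $[-\sigma,\sigma]$ to each edge weight, then draw all $m$ samples from the resulting model. The structural Hamming distance (SHD) counts the unordered pairs on which two directed graphs differ.

**Transformers.** Our construction uses the architecture of Roy and Karmakar (2026). It has residual linear heads $(ZA_Q)(ZA_K)^\top ZA_V$ and residual feedforward sublayers
$$\operatorname{ReLU}(ZU_1)U_2+[(ZG_1)\odot(ZG_2)]G_3 .$$
Token $j$ starts with the basis vector $e_j$, the data column $X_{:,j}$, a constant $1$ and zero scratch space.

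**Estimators.** The lower bound applies to any Boolean circuit of fan-in two, with random bits allowed. It reads the entries of $X$ rounded down to $b$ binary places and clipped to $[-2^b,2^b]$, where $b,m\le p^{O(1)}$. Circuits may be nonuniform, so it does not matter how a network's weights were found.

The hypothesis $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$ says that some polynomial-time problem has no circuits of polynomial size and polylogarithmic depth. It is the nonuniform form of $\mathsf P\ne\mathsf{NC}$ (Greenlaw et al., 1995). Since recovery takes polynomial time, the hypothesis is also necessary for our conclusion.

## 4 Why Recovery Needs Depth

> **Theorem 4.1 (Recovery evaluates arbitrary circuits).** *Informal statement:* suppose an estimator of depth $D$ uses $m$ samples and achieves SHD at most $49\%$ of the number of edges throughout $\mathcal M_p(4,\frac12,10^5)$. Then every Boolean circuit with at most $c\sqrt{p/m}$ gates has an equivalent circuit of depth $D+O(\log^2p)$. For $\sigma$-smoothed data, replace $p$ under the square root by $\min\{p,\sigma^{-4/3}\}$. If the estimator recovers the graph for all variances in $[1-\varepsilon,1]$, the conclusion holds for $c\varepsilon p$ gates at any polynomial sample size.

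Appendix A gives the full statement and proof. There are three steps.

**Directions carry bits.** A stationary Gaussian chain has the same law in both directions, so its causal direction is decided only at its ends. We use such chains as wires. We connect them by small junctions, each of which permits several patterns of incoming and outgoing wires. All permitted patterns contribute the same quadratic form to (1).

**Gates preserve acyclicity.** Four junctions form an AND gate. A true signal points toward the gates that read it, and a false signal points back. The causal order runs through the circuit along true signals and returns along false ones. The graph is therefore acyclic for every input.

**Amplification is hard to detect.** Copying a signal weakens it, and repeated copying would make the weights exponentially small. The same effect leads to exponential capacities in the hardness proof for maximum flow (Goldschlager et al., 1982). We restore the signal along a wire of length $L$ whose weights change slowly. In one direction this requires changing $L$ noise variances by $O(1/L)$ each. The gain is constant, while the Kullback–Leibler cost is only $O(1/L)$ per sample. For long wires, the data are close in total variation to data with exactly equal variances.

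**Which methods are covered.** Consider a transformer with polynomially many tokens, polynomial width and polynomially many bits of fixed-point precision. Each layer, including softmax and normalization, has a circuit of polynomial size and polylogarithmic depth. The same is true of one finite-precision update of the solver of Roy and Karmakar (2026). The theorem therefore also limits the number of such updates, under any schedule computed in polylogarithmic depth.

Exact arithmetic with rational weights of polynomial length gives little extra power. In the architecture of Section 3, numbers have at most $6^Dp^{O(1)}$ bits after $D$ layers. Polylogarithmic $D$ would still give every problem in $\mathsf P$ circuits of polylogarithmic depth, now of quasipolynomial size.

## 5 How the Transformer Recovers the Graph

A *candidate* is a variable together with a possible parent set. The network first keeps the candidates whose regression has residual variance near one and no small coefficient. Every true candidate passes. A false candidate can also pass by using a descendant, and we call it a *decoy*.

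A variable is *settled* when it has one candidate left, which then identifies its noise term. In each round the network deletes all candidates whose residual is correlated with the noise of another settled variable. The number of rounds is bounded by the longest chain of decoys that protect one another.

> **Theorem 5.1 (Exact recovery with fixed weights).** *Informal statement:* an explicit linear-attention transformer of width $m+p^{O(d)}$ recovers $G(W)$ from $m\ge C\log p$ samples with depth $O(H)$, where $H$ bounds the height. On $\sigma$-smoothed data with small $\sigma$ and $\Lambda=m\sigma^2/\log p\ge C$, depth
> $$O\Big(1+\frac{\log p}{\log\Lambda}\Big)$$
> suffices at any height.

The first bound matches the round count of layerwise algorithms. The second rests on the fact that a decoy needs a numerical coincidence, and that each decoy in a chain needs a coincidence among new weights. Appendix B gives the full statement and proof.

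## 6 How Many Samples Does a Shallow Network Need?

> **Corollary 6.1 (Samples can replace depth).** Fix $d\ge4$, $\beta\le\frac12$, $\kappa\ge10^5$ and $0<\delta<1$, and assume $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$. Call a family of estimators *shallow* if it has polynomial size and polylogarithmic depth. Require success probability $2/3$ for every $W\in\mathcal M$.
>
> 1. No shallow family achieves SHD at most $49\%$ of the number of edges from $m\le p^{1-\delta}$ samples.
> 2. Let $\sigma=p^{-a}$ with $0<a\le3/4$. On $\sigma$-smoothed data, the same is impossible for $m\le p^{4a/3-\delta}$. For $m\ge p^{2a+\delta}$ and large $p$, a constant-depth transformer recovers the graph exactly.
> 3. If the variances may lie anywhere in $[1-p^{\delta-1},1]$, no shallow family recovers the graph from polynomially many samples.

In each negative case, Theorem 4.1 applies to all circuits with $p^{\Omega(1)}$ gates. Taking $p$ polynomial in the circuit size would put $\mathsf P$ inside $\mathsf{NC}/\mathrm{poly}$. The positive case is Theorem 5.1 with $\Lambda\ge p^\delta/\log p$. In all three settings, a deep network needs only $O(\log p)$ samples.

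## 7 Discussion and Conclusion

Under a standard complexity hypothesis, causal discovery cannot be both sample-efficient and shallow on the whole class, even though the class is statistically easy. Random perturbations of constant size remove the obstruction. Good accuracy on simulations with independent random weights is therefore compatible with failure on other models that have the same degree, edge strength and conditioning.

Two gaps remain. For exactly equal variances and unperturbed weights, we do not know whether polylogarithmic depth becomes possible at some polynomial sample size above $p$. For smoothed weights, we locate the sample threshold only between $\sigma^{-4/3}$ and $\sigma^{-2}$. Our constants are large, the width is exponential in $d$, and the hard instances rely on exact or nearly exact path cancellations. We make no claim that training finds the constructed network.

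---

# Supplementary Materials

## A Proof of Theorem 4.1

The circuits to be evaluated have one output, and each gate is the AND of two literals. A literal is an input, a gate, or the negation of one. Unused gates are deleted.

**Theorem 4.1 (Recovery evaluates arbitrary circuits).** There is an absolute constant $c_0>0$ with the following property. Let $\mathcal M=\mathcal M_p(4,\frac12,10^5)$, and let an estimator of depth $D$ and size $S$ read $m$ samples.

**(a)** Let $0<\gamma<\frac12$, $0\le\sigma\le1$ and $N=\min\{p,\lfloor\sigma^{-4/3}\rfloor\}$, with $N=p$ when $\sigma=0$. Suppose that for every $W\in\mathcal M$, on $\sigma$-smoothed data, the estimator has SHD at most $(\frac12-\gamma)|E(G(W))|$ with probability at least $2/3$. Then every circuit with $n\le c_0\sqrt{\gamma N/m}$ gates has an equivalent circuit of depth $D+O(\log^2p)$ and size $(Sp)^{O(1)}$.

**(b)** Let $0<\varepsilon<1$. Suppose the estimator returns $G(W)$ with probability at least $2/3$ for every $W\in\mathcal M$ of height at most $H\le\infty$ and all variances in $[1-\varepsilon,1]$. Then the same conclusion holds for every circuit with $n\le c_0\varepsilon p$ gates and depth at most $c_0\varepsilon H/\log p$.

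For a set of structural equations, let $Q$ denote the sum of their terms in (1).

### A.1 Wires

Fix $L\ge40$. A wire has variables $z_0,\dots,z_L$ and a parameter $\theta$. It is *plain* if $\theta=1$ and *tapered* if $\theta=2^{-1/L}$. Put
$$\lambda_k=\tfrac12\theta^k,\qquad \rho_k=\sqrt{1-\lambda_k}.$$
The *loads* of its ends are $\lambda_0$ and $\lambda_L$. They are $(\frac12,\frac12)$ for a plain wire and $(\frac12,\frac14)$ for a tapered one. Its two orientations have the following equations, for $k=1,\dots,L$:
$$\begin{aligned}
\text{forward:}&\quad z_k=\rho_k\theta^{-1/2}z_{k-1}+\mathcal N(0,1),\\
\text{backward:}&\quad z_{k-1}=\rho_k\theta^{1/2}z_k+\mathcal N(0,\theta).
\end{aligned}$$
All these weights lie in $[0.7,0.9]$. Comparing coefficients gives
$$\lambda_{k-1}z_{k-1}^2+(z_k-\rho_k\theta^{-1/2}z_{k-1})^2=\lambda_kz_k^2+\theta^{-1}(z_{k-1}-\rho_k\theta^{1/2}z_k)^2 .$$
Summing over $k$,
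$$Q_{\rm forward}+\lambda_0z_0^2=Q_{\rm backward}+\lambda_Lz_L^2. \tag{2}$$
So $Q+\lambda_{\rm tail}z_{\rm tail}^2$ does not depend on the orientation.

### A.2 Junctions

A junction has *ports*, each with a variable and a load. Each port is identified with one wire end of the same load. It is *in* or *out* according to the direction of that wire. All loads below are $\frac12$, except the load of a splitter's trunk, which is $\frac14$. Each $\epsilon$ is a separate noise of variance one.

- A **terminal** has one variable $u$ and one port. If the port is out, its equation is $u=\epsilon$. Otherwise it has no equation.
- A **fork** has one variable $u$ carrying three ports, exactly one of which is in. It has no equation.
- A **join** has port variables $u_1,u_2,u_3$ and an internal variable $y$. Exactly one port $k$ is out. With $\{i,j,k\}=\{1,2,3\}$, its equations are
$$y=\tfrac12(u_i+u_j)+\epsilon,\qquad u_k=y-\tfrac12(u_i+u_j)+\epsilon .$$
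- A **splitter** has a trunk $t$ and branches $u,v$. If the trunk is out, both branches are in, and
$$t=u+v/\sqrt2+\epsilon.$$
If the trunk is in, both branches are out, and
$$u=t/2+\epsilon,\qquad v=(t-u)/\sqrt2+\epsilon .$$

An orientation of a network of junctions and wires is *legal* if it obeys these rules. Every variable then has exactly one equation. A junction variable gets its equation from its incoming wire if it has one, and from the junction otherwise. The graph inside each junction is acyclic.

**Lemma A.1 (The precision matrix sees only the terminals).** For each network there is a matrix $\Theta_0$ such that every legal acyclic orientation has
$$\Theta=\Theta_0+\tfrac12\sum_{u\text{ an out terminal}}e_ue_u^\top .$$

*Proof.* Every out port is the tail of one wire. Hence (1) can be written as
$$\sum_{\text{wires}}\big(Q+\lambda_{\rm tail}z_{\rm tail}^2\big)+\sum_{\text{junctions}}\Big(Q-\sum_{\text{out ports}}\lambda u^2\Big).$$
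The wire terms are constant by (2). A fork contributes $-u^2$. For a join, put $r=y-\frac12(u_i+u_j)$. Its contribution is
$$r^2+(u_k-r)^2-\tfrac12u_k^2=2\big(y-\tfrac12(u_1+u_2+u_3)\big)^2,$$
which does not depend on $k$. The two contributions of a splitter agree, as expansion shows:
$$\Big(t-u-\frac v{\sqrt2}\Big)^2-\frac{t^2}4=\Big(u-\frac t2\Big)^2+\Big(v-\frac{t-u}{\sqrt2}\Big)^2-\frac{u^2+v^2}2 .$$
A terminal contributes $u^2/2$ when out and $0$ when in. ∎

### A.3 From a Circuit to a Causal Graph

Fix a circuit with $n$ gates. For each gate $g=\ell\wedge\ell'$, take two forks $A_0,A_1$ and two joins $B_0,B_1$. Connect $A_i$ to $B_j$ by a plain wire for every $(i,j)\ne(1,1)$. Assign the remaining ports as follows.

- One port of each of $A_0,A_1,B_0,B_1$ *reads* the literal $\ell,\neg\ell,\neg\ell',\ell'$, respectively.
- The last port of $B_1$ *emits* $g$, and the last port of $A_1$ emits $\neg g$.

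Connect each emitting port to all ports that read its literal through a balanced tree of splitters, with trunks facing the emitter. Wires attached to a trunk are tapered, and all others are plain. Each port that reads an input literal is wired to its own terminal. At the output gate, connect the two emitting ports by a plain *output wire*. This wire may have any length at least $L$.

There are at most $4n$ splitters, $4n$ terminals and $14n$ wires. At most $4n$ wires are tapered. When all wires have length $L$, there are at most $15nL$ variables and at most $15nL$ edges.

Given an input $\xi$, orient the tree or terminal wire of each literal toward its readers if the literal is true, and away from them otherwise. If $(\ell,\ell')$ has value $(\alpha,\alpha')$, orient the wire between $A_i$ and $B_j$ as
$$B_j\to A_i\ \text{ if }(i,j)=(\alpha,\alpha'),\qquad A_i\to B_j\ \text{ otherwise}. \tag{3}$$
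This rule includes the output wire, whose direction therefore gives the value of the circuit. Let $W(\xi)$ be the resulting weight matrix.

**Lemma A.2 (The orientation is legal and acyclic).** For every $\xi$, this orientation is legal and acyclic. If all wires have length $L$ and the circuit has depth $T$, the height is $O(LT\log(2n))$.

*Proof.* Regard the two emitting ports of a gate as the ends of a virtual wire between $A_1$ and $B_1$. Their directions agree with (3). The tail of the virtual wire emits the true literal among $g,\neg g$, and its head emits the false one.

The reading port of $A_i$ is in exactly when $i\ne\alpha$. By (3), its other two ports include one in port when $i=\alpha$, and none otherwise. So $A_i$ has exactly one in port. The reading port of $B_j$ is out exactly when $j\ne\alpha'$, and the same count shows that $B_j$ has exactly one out port. Splitters are legal because each tree is oriented consistently.

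Within a gate, all wires, including the virtual one, point forward in the order
$$A_{1-\alpha},\quad B_{\alpha'},\quad A_\alpha,\quad B_{1-\alpha'} .$$
Call the tail of the virtual wire and the junctions before it the *early part* of the gate. The rest is the *late part*. List all junctions as follows:

1. the out terminals;
2. for $t=1,\dots,T$, the early parts of the gates at depth $t$, followed by the trees of their true literals;
3. for $t=T,\dots,1$, the trees of the false literals of the gates at depth $t$, followed by the late parts of those gates;
4. the in terminals.

List each tree in the direction of its wires. Every reader of a gate $g$ is deeper than $g$. Both parts of that reader therefore lie after the true tree of $g$ and before its false tree. Hence every wire points forward in the list.

A directed path meets at most one gate part and one tree at each of the $2T$ stages. This gives the height bound. ∎

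**Lemma A.3 (The model is well conditioned).** After adding any number of isolated variables, $W(\xi)\in\mathcal M_p(4,\frac12,10^5)$.

*Proof.* By inspection, degrees are at most $4$ and nonzero weights have magnitude in $[\frac12,1]$. Thus $\|I-W\|_2\le5$.

Give each directed path the product of its absolute edge weights. Let $R$ be the largest total weight of the paths starting at a junction variable, including the trivial path. It is finite by acyclicity.

A junction has at most four variables, so a path has at most eight possible initial segments inside it. The path then stops or enters one of at most two outgoing wires. Stopping inside a given wire contributes at most $\sum_{k\ge1}0.9^k=9$. Crossing that wire contributes at most $0.9^{40}R$. Therefore
$$R\le8\big(1+2(9+0.9^{40}R)\big)\le152+R/4,$$
and $R\le203$. From a variable inside a wire, the total is at most $10+R$.

Each junction also has at most two incoming wires, so the same bounds hold for paths ending at a variable. All absolute row and column sums of $(I-W)^{-1}$ are thus at most $213$. Hence $\|(I-W)^{-1}\|_2^2\le213^2<10^5$. ∎

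### A.4 Passing to Equal Variances and Smoothed Weights

Let $P_\xi$ be the law just constructed. Its noise variances are $2^{-1/L}$ on backward tapered wires and $1$ elsewhere. Let $P_W$ be the law with the same weights $W=W(\xi)$ and all variances equal to one.

The two laws are the same invertible linear image of their noise vectors. At most $4nL$ variances differ. Using $e^{-t}-1+t\le t^2/2$ for $t\ge0$,
$$\mathrm{KL}(P_\xi\,\|\,P_W)=\tfrac12\sum_j(s_j-1-\ln s_j)\le4nL\cdot\frac{(\ln2)^2}{4L^2}\le\frac n{2L}.$$
For $L=100mn$, Pinsker's inequality gives
$$\mathrm{TV}(P_\xi^{\otimes m},P_W^{\otimes m})\le\tfrac1{20}. \tag{4}$$

**Lemma A.4 (Small perturbations are undetectable).** Let $W\in\mathcal M_p(4,\frac12,10^5)$ have at most $N$ nonisolated variables. Let $\bar P$ be the law of $m$ samples of $\sigma$-smoothed data. If $\sigma$ is below an absolute constant, then
$$1+\chi^2(\bar P\,\|\,P_W^{\otimes m})\le\exp\big(C(m^2N\sigma^4+mN\sigma^3)\big).$$

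*Proof.* Discard the isolated variables. Let $\Delta,\Delta'$ be independent perturbations, so $\|\Delta\|_2,\|\Delta'\|_2\le4\sigma$. Put $\Omega_\Delta=(I-W-\Delta)(I-W-\Delta)^\top$. This matrix has determinant one. Let $f_\Delta$ be the centered Gaussian density with this precision.

Set $F=\Delta\Delta'^\top+\Delta'\Delta^\top$. Then $\Omega_\Delta+\Omega_{\Delta'}-\Omega_0=\Omega_{\Delta+\Delta'}-F$, which is positive definite for small $\sigma$. A Gaussian integral gives
$$J:=\int\frac{f_\Delta f_{\Delta'}}{f_0}=\det\big(I-\Omega_{\Delta+\Delta'}^{-1}F\big)^{-1/2}.$$
The matrix $\Omega_{\Delta+\Delta'}^{-1}F$ has at most $N$ eigenvalues, all real and $O(\sigma^2)$. Also $\|\Omega_{\Delta+\Delta'}^{-1}-\Omega_0^{-1}\|_2=O(\sigma)$. Hence, uniformly,
$$\ln J=\operatorname{tr}(\Delta'^\top\Omega_0^{-1}\Delta)+O(N\sigma^3).$$

Now $1+\chi^2=\mathbb E J^m$. Conditional on $\Delta$, Hoeffding's lemma gives
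$$\mathbb E_{\Delta'}\exp\big(m\operatorname{tr}(\Delta'^\top\Omega_0^{-1}\Delta)\big)\le\exp\big(\tfrac12m^2\sigma^2\|\Omega_0^{-1}\Delta\|_F^2\big).$$
Since $\|\Omega_0^{-1}\Delta\|_F^2=O(N\sigma^2)$, the claim follows. ∎

### A.5 Completing the Reduction

**Generating the data.** By Lemma A.1, the precision $\Theta(\xi)$ of $P_\xi$ is a fixed matrix plus a diagonal matrix whose entries are zero or half an input literal. No gate has to be evaluated to form it. Its eigenvalues lie in $[10^{-5},50]$, so the series
$$\Theta^{-1/2}=\frac18\sum_{k\ge0}\binom{2k}k4^{-k}(I-\Theta/64)^k$$
converges geometrically. Polynomially many terms give any polynomial number of correct bits. Repeated squaring with rounding computes them in depth $O(\log^2p)$ and polynomial size.

If $\Gamma$ is an $m\times p$ standard Gaussian matrix, then $X=\Gamma\Theta^{-1/2}$ has law $P_\xi^{\otimes m}$. Each entry of $X$ has variance at least $1/2$. For a large constant $C$, with probability at least $0.99$, no entry of $X$ is within $2^{-b}/(Cmp)$ of a multiple of $2^{-b}$, and all $|\Gamma_{ij}|\le Cmp$. On this event, polynomially many bits of $\Gamma$ and $\Theta^{-1/2}$ give the estimator's input exactly.

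**Part (a).** Take $L=100mn$. For small $c_0$, we have $15nL\le\gamma N$. Lengthen the output wire until there are exactly $N$ variables, and add $p-N$ isolated ones.

The output wire now has length $L'\ge(1-\gamma)N$, and there are at most $\gamma N$ other edges. Therefore $(\frac12-\gamma)|E|<L'/2$. Whenever the estimator succeeds, it is correct on more than half of the edges of the output wire. A majority vote on these edges returns the value of the circuit.

Since $n\ge1$, we have $m\le c_0^2N$. Also $\sigma\le N^{-3/4}\le c_0^{3/2}$. It follows that $m^2N\sigma^4+mN\sigma^3\le2c_0^2$. For small $c_0$, Lemma A.4 bounds the total variation between smoothed and unsmoothed data by $0.01$. Together with (4), one run returns the value of the circuit with probability at least
$$\tfrac23-\tfrac1{20}-0.01-0.01>0.59 .$$

The circuit has at most $2n$ inputs. A majority of $O(n)$ independent parallel runs errs with probability less than $2^{-2n}$ on each $\xi$. Some choice of all the random bits, including those of $\Gamma$, is therefore correct for every $\xi$ (Adleman, 1978). Hardwire that choice and the needed bits of $\Theta_0$. The resulting circuit has depth $D+O(\log^2p)$ and size $(Sp)^{O(1)}$.

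**Part (b).** Take $L=\max\{40,\lceil1/\varepsilon\rceil\}$, keep the output wire at length $L$, and pad with isolated variables. Since $2^{-1/L}\ge1-\varepsilon$, the law $P_\xi$ itself has admissible variances. For small $c_0$, the network has at most $p$ variables, and its height is at most $H$ by Lemma A.2. Generate the data, read the output wire and fix the random bits as before. ∎

## B Proof of Theorem 5.1

Constants in this appendix depend only on $d,\beta,\kappa$.

**Theorem 5.1 (Exact recovery with fixed weights).** There are constants $C,\sigma_0,\varepsilon_0>0$ with the following property. Let $p\ge2$, $m\ge C\log p$ and $r\ge1$. For each item below there is an explicit transformer of depth $O(r)$ and width $m+p^{O(d)}$, with rational weights independent of $W$ and $\sigma$.

**(a)** For every $W\in\mathcal M$ of height at most $r$, and all variances in $[1-\varepsilon_0,1]$, it returns $G(W)$ with probability at least $1-1/p$.

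**(b)** Suppose $\sigma\le\sigma_0$, $\Lambda=m\sigma^2/\log p\ge C$ and $r\ge8\log p/\log\Lambda$. For every $W\in\mathcal M$, on $\sigma$-smoothed data, it returns $G(W)$ with probability at least $1-2/p$.

For small $\sigma_0$, every perturbed matrix has the same graph as $W$ and lies in $\mathcal M_p(d,\beta/2,4\kappa)$. Rename these constants $\beta$ and $\kappa$. Until Section B.4, all noise variances are one.

### B.1 What Each Layer Computes

A candidate is a pair $c=(j,P)$ with $j\notin P$ and $|P|\le d$. Its *target* is $j$. The true candidate of $j$ is $c_j=(j,\mathrm{pa}(j))$. Define
$$b_c=\Sigma_{PP}^{-1}\Sigma_{Pj},\qquad \varphi_c=\operatorname{Var}(x_j\mid x_P),\qquad \omega_c=\det\Sigma_{PP}\in[\kappa^{-d},\kappa^d].$$
To avoid division, use
$$v_c=\omega_c\Big(e_j-\sum_{i\in P}b_{c,i}e_i\Big),\qquad g_c=\omega_c(\varphi_c-1),\qquad K_{cc'}=v_c^\top\Sigma v_{c'} .$$
By Cramer's rule, these are integer polynomials in the entries of $\Sigma$, with bounded degree and a bounded number of terms. Hats denote their values at $\widehat\Sigma=X^\top X/m$.

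Bernstein's inequality and a union bound give $\|\widehat\Sigma-\Sigma\|_{\max}=O(\sqrt{\log p/m})$ with probability at least $1-1/p$. On this event,
$$|\widehat g_c-g_c|,\quad \|\widehat v_c-v_c\|_\infty,\quad |\widehat K_{cc'}-K_{cc'}|\ \le\ \tau\qquad\text{for all }c,c', \tag{5}$$
where $\tau$ is a power of two of order $\sqrt{\log p/m}$. By increasing $C$, we may take $\tau$ below any required constant.

Write $[t]_+=\operatorname{ReLU}(t)$ and $\mu=\beta\kappa^{-d}$. The initial score of $c=(j,P)$ is
$$a_c=\Big[1-\big[|\widehat g_c|/\tau-1\big]_+-\sum_{i\in P}\big[3-4|\widehat v_{c,i}|/\mu\big]_+\Big]_+ . \tag{6}$$
Write $c\sim c'$ when the targets agree. Repeat the following update $r$ times, for all candidates at once:
$$q_c=\Big[1-\sum_{c'\sim c,\ c'\ne c}a_{c'}\Big]_+,\qquad
a_c\leftarrow\Big[a_c-\sum_{c'\not\sim c}q_{c'}\big[|\widehat K_{cc'}|/\tau-1\big]_+\Big]_+ . \tag{7}$$
The output for the edge $i\to j$ is $\sum_{P\ni i}a_{(j,P)}$.

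These operations fit the architecture. A head whose query and key read the data, and whose value reads the basis vector divided by $m$, writes row $j$ of $\widehat\Sigma$ to token $j$. A bilinear sublayer forms $e_j\otimes\widehat\Sigma_{j,:}$. A head with constant query and key sums these vectors, giving every token all of $\widehat\Sigma$.

The remaining work is tokenwise. There are $p^{O(d)}$ pairs of candidates. The polynomials, the initialization (6) and each round of (7) take a bounded number of bilinear and ReLU sublayers. Linear maps, overwrites and absolute values use $t=[t]_+-[-t]_+$ and $|t|=[t]_++[-t]_+$. A final product with $e_j$ selects the parents of $j$.

### B.2 Which Candidates Survive

Put $\tau'=3\kappa^d\tau$ and $\beta'=\beta\kappa^{-2d}/4$. A *decoy* is a false candidate $c=(j,P)$ such that
$$|\varphi_c-1|\le\tau'\qquad\text{and}\qquad|b_{c,i}|\ge\beta'\ \text{ for all }i\in P .$$
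Assume (5) and $\tau\le\mu/4$. Then (6) gives every true candidate score $1$. A positive score implies $|\widehat g_c|<2\tau$ and $|\widehat v_{c,i}|>\mu/2$ for all $i\in P$. So every false candidate with positive score is a decoy.

The *level* of a vertex is the largest number of vertices on a directed path ending there. Fix a topological order in which levels are nondecreasing. The *pivot* of $(j,P)$ is the last vertex of $P\cup\{j\}$.

**Lemma B.1 (A decoy uses a descendant).** For small $\tau$, the pivot of a decoy $(j,P)$ lies in $P$ and has a higher level than $j$.

*Proof.* It suffices to show that $P$ contains a descendant of $j$. Suppose it does not. Then $\epsilon_j$ is independent of $x_{P\cup\mathrm{pa}(j)}$. Extend $b_c$ by zeros. The regression residual is $\epsilon_j+(W_{:,j}-b_c)^\top x$. The supports $\mathrm{pa}(j)$ and $P$ differ, so $\|W_{:,j}-b_c\|_2\ge\beta'$. Hence $\varphi_c\ge1+\beta'^2/\kappa>1+\tau'$, a contradiction. ∎

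A *chain* is a sequence of decoys in which the pivot of each is the target of the next.

**Lemma B.2 (Survivors form chains).** Assume (5), with $\tau$ small. If there is no chain of $r$ decoys, the network returns $G(W)$.

*Proof.* Scores lie in $[0,1]$ and never increase. We first check by induction that true candidates keep score $1$. While they do, $q_{c'}>0$ only for true $c'$. True candidates with different targets have independent residuals. For such a pair $K=0$, so $|\widehat K|\le\tau$. Thus (7) subtracts nothing from a true candidate.

Now let $c=(j,P)$ be a decoy with pivot $k$. All other vertices of $P\cup\{j\}$ precede $k$, so their variables are independent of $\epsilon_k$. Since $v_{c_k}^\top x=\omega_{c_k}\epsilon_k$,
$$|K_{cc_k}|=\omega_c\,\omega_{c_k}|b_{c,k}|\ge\kappa^{-2d}\beta'\ge3\tau .$$
Suppose all false candidates with target $k$ have score zero. Then $q_{c_k}=1$, and the next round sets $a_c$ to zero.

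So if $c$ has positive score after $t\ge1$ rounds, some decoy with target $k$ had positive score after $t-1$ rounds. By induction, $c$ starts a chain of $t+1$ decoys. After $r$ rounds only the true candidates remain. ∎

### B.3 Why Random Weights Have Short Chains

Fix the unperturbed matrix. Call a candidate a *possible decoy* if it is a decoy for some perturbation of size at most $\sigma$. This notion is not random.

**Lemma B.3 (Few possible decoys).** For small $\sigma_0$, each target has at most a constant number of possible decoys.

*Proof.* Choose a constant $\eta>0$ with $2\eta\kappa\sqrt d\,(1+\sqrt d\,\kappa^2)<\beta'$. Connect two variables when their unperturbed covariance exceeds $\eta$ in magnitude. Rows of the covariance have Euclidean norm at most $\kappa$, so this graph has degree at most $\kappa^2/\eta^2$. For small $\sigma_0$, perturbation changes each covariance by at most $\eta$.

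Let $(j,P)$ be a decoy. In the subgraph induced on $P\cup\{j\}$, let $U$ be the set of vertices outside the component of $j$. The normal equations give
$$\Sigma_{UU}b_U=\Sigma_{Uj}-\Sigma_{U,P\setminus U}\,b_{P\setminus U}.$$
Every covariance on the right has magnitude at most $2\eta$, and $\|b\|_2\le\kappa^2$. Hence $\|b_U\|_2<\beta'$, which forces $U=\varnothing$.

Thus $P\cup\{j\}$ is a connected set of at most $d+1$ vertices in a fixed graph of bounded degree. Only a constant number of such sets contain $j$. ∎

**Lemma B.4 (Each decoy needs a coincidence).** Let $c$ be a possible decoy with pivot $k$. Condition on the weights of all edges into vertices before $k$. Then $c$ is a decoy with probability $O(\tau/\sigma)$.

*Proof.* Write $c=(j,P)$ and $P'=P\setminus\{k\}$. Let $w$ be the vector of weights into $k$. The conditioning fixes
$$V=\operatorname{Var}(x_j\mid x_{P'}),\qquad u=\operatorname{Cov}(x_{\mathrm{pa}(k)},x_j\mid x_{P'}),\qquad M=\operatorname{Cov}(x_{\mathrm{pa}(k)}\mid x_{P'}).$$
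Since $x_k=w^\top x_{\mathrm{pa}(k)}+\epsilon_k$,
$$b_{c,k}=\frac{u^\top w}{1+w^\top Mw},\qquad \varphi_c(w)=V-\frac{(u^\top w)^2}{1+w^\top Mw}.$$
Differentiating along the ray through $w$ gives
$$w^\top\nabla\varphi_c(w)=-2b_{c,k}^2 .$$
We have $\|w\|_1\le\sqrt{d\kappa}$. If $c$ is a decoy, some coordinate $i$ therefore satisfies
$$|\varphi_c-1|\le\tau',\qquad|\partial_i\varphi_c|\ge c_*:=2\beta'^2/\sqrt{d\kappa}. \tag{8}$$

Fix $i$ and the other coordinates. As a function of $w_i$, $\varphi_c$ is a ratio of polynomials of degree at most two, with positive denominator. Its derivative is identically zero or has at most two zeros. The line thus splits into at most three intervals on which $\varphi_c$ is monotone. On each of them, the set satisfying (8) has measure at most $2\tau'/c_*$.

The density of $w_i$ is at most $1/(2\sigma)$. Summing over $i$ bounds the probability by $3d\tau'/(c_*\sigma)$. ∎

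### B.4 Completing the Proof

**Part (a).** Levels increase strictly along a chain by Lemma B.1. A chain of $r$ decoys therefore requires height at least $r+1$, and Lemma B.2 applies.

To allow unequal variances, set $\tau$ to a sufficiently small constant. Variances in $[1-\varepsilon_0,1]$ change each entry of $\Sigma$ by at most $\kappa\varepsilon_0$. For small $\varepsilon_0$ and $m\ge C\log p$, condition (5) still holds with probability at least $1-1/p$, relative to the model with unit variances. Lemma B.2 uses nothing else about the data.

**Part (b).** Keep $\tau$ of order $\sqrt{\log p/m}$. By Lemma B.3, there are at most $pC_1^r$ sequences of $r$ possible decoys in which each pivot is the next target. Fix one. Its pivots increase strictly in the topological order.

Whether a candidate is a decoy depends only on the weights into vertices up to its pivot. Reveal the weights in topological order and apply Lemma B.4 at each of the $r$ pivots. The sequence is a chain with probability at most $(C_2\tau/\sigma)^r$. Since $\tau/\sigma=O(\Lambda^{-1/2})$ and $\Lambda\ge C$,
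$$\Pr(\text{there is a chain of }r\text{ decoys})\le p\,(C_1C_2\tau/\sigma)^r\le p\,\Lambda^{-r/4}\le1/p .$$
Condition (5) fails with probability at most $1/p$. Lemma B.2 completes the proof. ∎
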